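# Perturbed Compressive Sampling with Arbitrary Affine Structure: Global Recovery and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted and structured sparse total least-squares seeks a sparse vector when the data and the regression matrix carry unknown perturbations of known affine structure. The problem is bilinear, and the solver proposed with it is only guaranteed to reach a stationary point. This paper gives a polynomial-time method that converges geometrically, from any sparse initialization, for *every* affine structure. It requires that either the nominal or the actual $m\times n$ matrix has independent sub-Gaussian entries, drawn independently of the structure. Let $k$ be the sparsity, $d=k\log(3mn)$, and $\rho$ the relative size of the matrix perturbation, which need not be small. If the perturbations move the data within $r$ dimensions, the unknown vector is recovered exactly once $m\ge r+C(d+\rho\sqrt{md})$. For random perturbations of arbitrary covariance, the error is governed by a trimmed harmonic mean of the eigenvalues of the signal-dependent noise covariance, instead of their arithmetic mean. Three converse results follow. No method can work with fewer than $r+k$ measurements. A local minimax bound, valid for each structure, matches the error up to explicit factors. Finally, for low-degree polynomial tests the term $\rho\sqrt{md}$ cannot be reduced.

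## I. INTRODUCTION

Compressive sampling (CS) presumes that the decoder knows the matrix which produced the data. In practice it has only an approximation, often with some knowledge of how that approximation may be wrong. A few hardware parameters may be off, each column may be displaced along a known direction, or the errors may form a Toeplitz matrix. Zhu, Leus, and Giannakis [1] placed such cases in one model, in which the perturbation is an unknown combination of known "atoms." They introduced the weighted and structured sparse total least-squares (WSS-TLS) criterion, and showed that alternating descent reaches one of its stationary points. Their global solver, for the unstructured criterion, has no polynomial complexity bound, and performance analysis was left open. The underlying question is whether knowledge of an arbitrary structure can be turned efficiently into accuracy, and at what cost in measurements.

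One line of work treats the perturbation as noise. Worst-case analyses give an error floor proportional to its size [2], [3]. Consistent estimators are available when the perturbation has independent rows or independent columns [4]–[6]. These results allow more general regression matrices than those considered here, but they neither handle arbitrary structures nor exploit them to remove the perturbation.

A second line treats the model as a bilinear inverse problem. For columns displaced along known directions, recovery holds under a joint restricted isometry condition on the columns and the directions [7]. For unknown sensor gains, lifting works when the number of measurements scales with the product of the sparsity and the number of gain parameters [8]. For independent Gaussian atoms, sparse power factorization replaces the product by a sum when the unknown vectors have dominant entries [9]. Its global guarantee for flat vectors again involves a product [10]. Each of these analyses needs a particular form of the bilinear map, or an isometry property of it. For general atoms there are likelihood-based and message-passing algorithms [11]–[13], but apparently no finite-sample guarantee of global recovery.

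The present paper shows that no isometry or incoherence condition on the atoms is needed. They may be coherent or arbitrarily ill-conditioned, and the perturbation itself need not be identifiable. For bounded $\rho$ and $d=o(m)$, the perturbation may occupy a fraction $1-o(1)$ of the measurement space, in a subspace that depends on the unknown vector, and that vector is still recovered exactly.

The algorithm combines familiar ingredients: iterative hard thresholding [14], regression calibration [15], and reweighting by the covariance at the current iterate. The last appears in iterative quadratic maximum likelihood [16] and heteroscedastic regression [17], and is related to the whitening in [13]. The difficulty is that the weights depend on the data, and can be discontinuous in the iterate. It is resolved by concentration bounds that use only the algebraic form of the weights, and by a diagonal loading that makes the iteration contract.

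Section II states the problem, and Section III develops the concentration bounds. Section IV presents the solver and the main results. Section V establishes the converses, Section VI works out examples, and Section VII discusses what remains open.

*Notation:* Bold letters denote vectors and matrices; $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude and zeroes the others. The set of $2k$-sparse unit vectors is $\mathcal U$, and $d:=k\log(3mn)$. The positive constants $C,c$ may change between occurrences, and depend only on the sub-Gaussian bound $\kappa$ below.

## II. PRELIMINARIES AND PROBLEM STATEMENT

The available data are $\mathbf y\in\mathbb R^m$ and $\mathbf A\in\mathbb R^{m\times n}$, which obey

$$\mathbf y=\mathbf A_o\mathbf x_o+\mathbf e,\qquad \mathbf A=\mathbf A_o-\mathbf E,\qquad [\mathbf E\ \ \mathbf e]=\sum_{j=1}^p\epsilon_j[\mathbf S_j\ \ \mathbf s_j]. \tag{1}$$

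The $p\le m(n+1)$ atoms $[\mathbf S_j\ \mathbf s_j]$ are known and deterministic, whereas $\boldsymbol\epsilon$ is unknown. This includes the separable affine structures of [1, Sec. V]. The weight matrix $\mathbf W$ used there is absorbed into the atoms by taking $\mathbf W^{1/2}\boldsymbol\epsilon$ as the parameter. Define

$$\mathbf G(\mathbf x):=[\mathbf S_1\mathbf x+\mathbf s_1,\ldots,\mathbf S_p\mathbf x+\mathbf s_p],\qquad \mathbf G_1(\mathbf u):=[\mathbf S_1\mathbf u,\ldots,\mathbf S_p\mathbf u],$$

so that $\mathbf E\mathbf x+\mathbf e=\mathbf G(\mathbf x)\boldsymbol\epsilon$ and $\mathbf E\mathbf u=\mathbf G_1(\mathbf u)\boldsymbol\epsilon$. The *rank of the structure* is

$$r:=\max\{\operatorname{rank}\mathbf G(\mathbf x):\ \mathbf x\text{ is }k\text{-sparse}\}.$$

It is at most $p$, and can be far smaller.

Call a random array *standard* if its entries are independent, with zero mean, unit variance, and sub-Gaussian norm at most $\kappa$. The assumptions are as follows.

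(**as0**) *The vector $\mathbf x_o$ is deterministic and $k$-sparse, where $1\le k\le n$.*

(**as1**) *For a standard $m\times n$ matrix $\mathbf Z$, either* (**a**) *$\mathbf A=\mathbf Z$, or* (**b**) *$\mathbf A_o=\mathbf Z$.*

(**as2**) *The vector $\boldsymbol\epsilon$ is standard and independent of $\mathbf Z$, and $\|\mathbf G_1(\mathbf u)\|_F\le\rho\sqrt m$ for all $\mathbf u\in\mathcal U$.*

Under (as1a), a random design is implemented imperfectly. Under (as1b), a random input is observed imperfectly, which is the classical errors-in-variables (EIV) model. Since $\|\mathbf G_1(\mathbf u)\|_F^2=\mathbb E\|\mathbf E\mathbf u\|^2$ and $\mathbb E\|\mathbf Z\mathbf u\|^2=m$, the number $\rho$ bounds the relative size of the matrix perturbation. The corresponding condition on its realization is

$$\|\mathbf E\mathbf u\|\le\rho\sqrt m\quad\text{for all }\mathbf u\in\mathcal U. \tag{2}$$

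No bound is imposed on $\mathbf e$. The goal is to estimate $\mathbf x_o$ in polynomial time, given $\mathbf y$, $\mathbf A$, $k$, and the atoms.

## III. CONCENTRATION OVER ALGEBRAIC FAMILIES

The solver will use weights such as the projector onto the orthogonal complement of the range of $\mathbf G(\mathbf x)$. This projector can jump as $\mathbf x$ varies, so a net in $\mathbf x$ does not control it. The matrices themselves must be covered.

**Definition 1.** *A family of matrices is tame, with constant $c_0$, if it lies in the closure of the union of the ranges of at most $e^{c_0d}$ maps $\boldsymbol\xi\mapsto\mathbf P(\boldsymbol\xi)/f(\boldsymbol\xi)$. Here $\boldsymbol\xi$ has at most $c_0k$ real entries, $\mathbf P$ is a matrix polynomial, $f$ is a scalar polynomial, and all degrees and matrix dimensions are at most $(3mn)^{c_0}$.*

The coefficients of the polynomials are unrestricted. By Cramer's rule, a bounded number of sums, products, transpositions, and inversions of such maps gives another one, with $c_0$ increased by a bounded factor. Every family below is built in this way from fixed matrices, a few scalars, and a few $2k$-sparse vectors, with one map for each choice of supports. Hence $c_0$ is always an absolute constant.

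Two published facts will be used. The first is the Hanson–Wright inequality [18]. For a standard vector $\mathbf g$, a fixed matrix $\mathbf M$, and $s>0$,

$$\Pr\big\{|\mathbf g^T\mathbf M\mathbf g-\operatorname{tr}\mathbf M|>C(\sqrt s\|\mathbf M\|_F+s\|\mathbf M\|)\big\}\le2e^{-s}. \tag{3}$$

The second is Warren's theorem [19], in the form used in [20]: $L$ real polynomials of degree at most $\Delta\ge1$ in $q$ variables realize at most $(8e\Delta L)^q$ sign patterns in $\{-,0,+\}^L$. The covering step in the next proof is of a known type. See [20], and [21] for covering numbers of polynomial images and their use in sketching.

**Lemma 1:** *Let $\mathbf g$ be standard. For a tame family of square matrices $\mathbf M$, with probability at least $1-e^{-5d}$ all members satisfy*

$$|\mathbf g^T\mathbf M\mathbf g-\operatorname{tr}\mathbf M|\le C(\sqrt d\|\mathbf M\|_F+d\|\mathbf M\|). \tag{4}$$

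*For a tame family of rectangular matrices $\mathbf B$, with the same probability all members satisfy*

$$\|\mathbf B\mathbf g\|\le C(\|\mathbf B\|_F+\sqrt d\|\mathbf B\|). \tag{5}$$

*Proof:* Inequality (4) is preserved under scaling and limits, so it suffices to treat the nonzero values of the numerators $\mathbf P(\boldsymbol\xi)$. Let $\nu$ be the length of $\mathbf g$. For each numerator, consider the polynomials $P_a-(j/\nu^2)P_b$, where $a,b$ index entries of $\mathbf P$ and $j$ is an integer with $|j|\le\nu^2$. There are at most $3\nu^6$ of them. By Warren's theorem, the total number of sign patterns over all numerators is at most $e^{Cd}$.

A pattern determines an entry $P_b$ of largest magnitude, and determines each ratio $P_a/P_b$ to within $\nu^{-2}$. Normalize by setting $\mathbf M=\mathbf P/P_b$, and select one representative $\mathbf M'$ per pattern. Every normalized matrix and its representative satisfy

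$$\|\mathbf M\|\ge1,\qquad\|\mathbf M-\mathbf M'\|_F\le1/\nu.$$

Thus both norms of $\mathbf M'$ are at most twice those of $\mathbf M$.

Apply (3), with $s$ a sufficiently large multiple of $d$, to all representatives and to the identity. With the stated probability, all representatives satisfy (4), and $\|\mathbf g\|^2\le C(\nu+d)$. Replacing $\mathbf M'$ by $\mathbf M$ changes the left side of (4) by at most $(\|\mathbf g\|^2+\nu)/\nu\le Cd\|\mathbf M\|$. This proves (4). For (5), take $\mathbf M=\mathbf B^T\mathbf B$ and use $\|\mathbf M\|_F\le\|\mathbf B\|_F\|\mathbf B\|$. ∎

For low-rank structures, $\|\mathbf G_1(\mathbf u)\|$ can be as large as $\|\mathbf G_1(\mathbf u)\|_F$, and the last term of (4) is then too costly. The next lemma removes it by using the realized size of the perturbation.

**Lemma 2:** *Let $\mathbf g$ be standard, and let the pairs $[\mathbf U\ \mathbf T]$ form a tame family. With probability at least $1-2e^{-5d}$, all pairs satisfy*

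$$|\langle\mathbf U\mathbf g,\mathbf T\mathbf g\rangle-\operatorname{tr}(\mathbf U^T\mathbf T)|\le C\sqrt d\,\|\mathbf U\|\,(\|\mathbf T\|_F+\|\mathbf T\mathbf g\|). \tag{6}$$

*Proof:* For $s>0$, put $\mathbf F:=s^2(\mathbf T\mathbf T^T+s^2\mathbf I)^{-1}$. With $s$ as one more parameter, the matrices $\mathbf U^T\mathbf F\mathbf T$ and $(\mathbf I-\mathbf F)\mathbf U$ form tame families. Apply (4) to the first and (5) to the second.

Given $\mathbf T\ne\mathbf 0$, choose $s^2=\|\mathbf T\|_F^2/d$. The singular value decomposition shows that

$$\|\mathbf F\mathbf T\|\le s/2,\qquad\|\mathbf F\mathbf T\|_F\le\|\mathbf T\|_F,\qquad\|\mathbf I-\mathbf F\|_F^2\le\operatorname{tr}(\mathbf I-\mathbf F)\le d.$$

Consequently,

$$\begin{aligned}
|\langle\mathbf U\mathbf g,\mathbf F\mathbf T\mathbf g\rangle-\operatorname{tr}(\mathbf U^T\mathbf F\mathbf T)|&\le C\sqrt d\,\|\mathbf U\|\|\mathbf T\|_F,\\
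|\langle(\mathbf I-\mathbf F)\mathbf U\mathbf g,\mathbf T\mathbf g\rangle|&\le C\sqrt d\,\|\mathbf U\|\|\mathbf T\mathbf g\|,\\
|\operatorname{tr}(\mathbf U^T(\mathbf I-\mathbf F)\mathbf T)|&\le\sqrt d\,\|\mathbf U\|\|\mathbf T\|_F.
\end{aligned}$$

Adding these bounds gives (6). ∎

## IV. A GLOBALLY CONVERGENT SOLVER

### A. Reweighted Thresholding with Diagonal Loading

The solver starts with the best linear estimate $\hat{\boldsymbol\epsilon}$ of $\boldsymbol\epsilon$ from $\mathbf A$, and its error covariance $\mathbf K$. With $\mathbf S:=[\operatorname{vec}\mathbf S_1,\ldots,\operatorname{vec}\mathbf S_p]$, set

$$\begin{aligned}
&\mathbf K:=\mathbf I,&&\hat{\boldsymbol\epsilon}:=\mathbf 0&&\text{under (as1a)},\\
&\mathbf K:=(\mathbf I+\mathbf S^T\mathbf S)^{-1},&&\hat{\boldsymbol\epsilon}:=-\mathbf K\mathbf S^T\operatorname{vec}\mathbf A&&\text{under (as1b)}.
\end{aligned}\tag{7}$$

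Let $\tilde{\boldsymbol\epsilon}:=\boldsymbol\epsilon-\hat{\boldsymbol\epsilon}$. Under (as1b), $\operatorname{vec}\mathbf A=\operatorname{vec}\mathbf Z-\mathbf S\boldsymbol\epsilon$, and so $\tilde{\boldsymbol\epsilon}=\mathbf K(\boldsymbol\epsilon+\mathbf S^T\operatorname{vec}\mathbf Z)$. In both models, (as2) therefore implies that $\tilde{\boldsymbol\epsilon}$ has covariance $\mathbf K$ and is uncorrelated with $\mathbf A$. By (1), the residual at a candidate $\mathbf x$ is

$$\mathbf r(\mathbf x):=\mathbf y-\mathbf A\mathbf x-\mathbf G(\mathbf x)\hat{\boldsymbol\epsilon}=\mathbf A_o(\mathbf x_o-\mathbf x)+\mathbf G(\mathbf x)\tilde{\boldsymbol\epsilon}. \tag{8}$$

Its last term has covariance

$$\boldsymbol\Gamma(\mathbf x):=\mathbf G(\mathbf x)\mathbf K\mathbf G^T(\mathbf x),$$

whose eigenvalues are denoted in *increasing* order by $\gamma_1(\mathbf x)\le\cdots\le\gamma_m(\mathbf x)$.

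For an integer $\ell$, define the weights

$$\mathbf Q(\mathbf x):=\tau^2[\boldsymbol\Gamma(\mathbf x)+\tau^2\mathbf I]^{-1},\qquad\tau^2:=\gamma_\ell(\mathbf x). \tag{9}$$

If $\tau=0$, use the limit as $\tau\downarrow0$, which is the projector onto $\ker\boldsymbol\Gamma(\mathbf x)$. The iteration is

$$\mathbf x(t+1)=\mathcal H_k\!\left(\mathbf x(t)+\frac{\mathbf A^T\mathbf Q(\mathbf x(t))\,\mathbf r(\mathbf x(t))}{\operatorname{tr}\mathbf Q(\mathbf x(t))}\right). \tag{10}$$

Under (as1a), this is a thresholded gradient step on the data-fitting term of WSS-TLS [1, Eq. (29)], with the weight matrix frozen and diagonally loaded. Each step needs only matrix products and one $m\times m$ eigendecomposition.

Write $N:=\operatorname{tr}\mathbf Q$. Diagonalizing $\boldsymbol\Gamma$ gives

$$N\ge\ell/2,\quad\|\mathbf Q\|\le1,\quad\|\mathbf Q\|_F^2\le N,\quad\|\mathbf Q\boldsymbol\Gamma\mathbf Q\|\le\tau^2,\quad\operatorname{tr}(\mathbf Q\boldsymbol\Gamma\mathbf Q)\le\tau^2N. \tag{11}$$

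### B. Random Perturbations

Accuracy will be expressed through the *trimmed precision*

$$\mathcal I_\ell:=\sum_{i=2\ell}^m\frac1{\gamma_i(\mathbf x_o)},\qquad 1/0:=\infty.$$

The next lemma relates it to the weights at an incorrect iterate.

**Lemma 3:** *Let $\ell\le m/2$ and $b\ge0$, and suppose that*

$$\sqrt{\gamma_i(\mathbf x)}\le\sqrt{\gamma_{i+\ell}(\mathbf x_o)}+b,\qquad1\le i\le m-\ell. \tag{12}$$

*Then $\tau$ and $N$, evaluated at $\mathbf x$, satisfy $\tau^2/N\le8\max\{1/\mathcal I_\ell,\ b^2/\ell\}$.*

*Proof:* Assume $\tau>0$, and put $a_i^2:=\gamma_{\max(i,\ell)+\ell}(\mathbf x_o)$ with $a_i\ge0$. Since $\gamma_i(\mathbf x)+\tau^2\le2\gamma_{\max(i,\ell)}(\mathbf x)$,

$$\frac N{\tau^2}=\sum_{i=1}^m\frac1{\gamma_i(\mathbf x)+\tau^2}\ge\sum_{i=1}^{m-\ell}\frac1{2(a_i+b)^2}.$$

If $b\le a_\ell$, the terms with $i\ge\ell$ sum to at least $\mathcal I_\ell/8$. Otherwise, the first $\ell$ terms sum to at least $\ell/(8b^2)$. ∎

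The main result can now be stated.

**Proposition 1:** *(Global recovery for every structure). Assume (as0)–(as2), and let*

$$C_0\big(d+\rho\sqrt{md}\big)\le\ell\le m/2 \tag{13}$$

*for a sufficiently large $C_0=C_0(\kappa)$. Outside an event of probability at most $e^{-d}$, whenever (2) holds, the iterates (10) satisfy*

$$\|\mathbf x(t)-\mathbf x_o\|\le2^{-t}\|\mathbf x(0)-\mathbf x_o\|+C\theta\sqrt{\frac d{\mathcal I_\ell}} \tag{14}$$

*for all $t\ge0$ and all $k$-sparse $\mathbf x(0)$. Here $\theta=1$ under (as1a), and $\theta=1+\rho\sqrt{m/\ell}$ under (as1b). In particular, if $\operatorname{rank}\mathbf G(\mathbf x_o)\le m-2\ell$, the iterates converge to $\mathbf x_o$ exactly.*

*Proof:* Consider any $k$-sparse $\mathbf x$, with update $\mathbf x^+=\mathcal H_k(\mathbf z)$, and put

$$\mathbf h:=\mathbf x_o-\mathbf x,\qquad\eta:=\sqrt{d/\ell}+\rho\sqrt{md}/\ell.$$

Let $J$ be the union of the supports of $\mathbf x^+$ and $\mathbf x_o$. As $\mathbf x^+$ is a best $k$-term approximation of the restriction $\mathbf z_J$, one has $\|\mathbf x^+-\mathbf x_o\|\le2\|\mathbf z_J-\mathbf x_o\|$. Hence

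$$\|\mathbf x^+-\mathbf x_o\|\le\frac2N\max_{\mathbf u\in\mathcal U}\big|\langle\mathbf A\mathbf u,\mathbf Q\mathbf r(\mathbf x)\rangle-N\langle\mathbf u,\mathbf h\rangle\big|. \tag{15}$$

Stack $\operatorname{vec}\mathbf Z$ and $\boldsymbol\epsilon$ into a standard vector $\mathbf g$. Define the deterministic matrix $\mathbf R$ by

$$\mathbf R\mathbf g:=\mathbf Q\mathbf Z\mathbf h+\mathbf Q\mathbf G(\mathbf x)\tilde{\boldsymbol\epsilon}.$$

The two summands have covariances $\|\mathbf h\|^2\mathbf Q^2$ and $\mathbf Q\boldsymbol\Gamma\mathbf Q$. Thus (11) gives

$$\|\mathbf R\|\le\|\mathbf h\|+\tau,\qquad\|\mathbf R\|_F\le\sqrt N(\|\mathbf h\|+\tau). \tag{16}$$

By (8),

$$\langle\mathbf A\mathbf u,\mathbf Q\mathbf r(\mathbf x)\rangle=\langle\mathbf Z\mathbf u,\mathbf R\mathbf g\rangle+
\begin{cases}\langle\mathbf Q\mathbf Z\mathbf u,\mathbf E\mathbf h\rangle&\text{under (as1a)},\\-\langle\mathbf R\mathbf g,\mathbf E\mathbf u\rangle&\text{under (as1b)}.\end{cases} \tag{17}$$

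For fixed $\mathbf x$ and $\mathbf u$, this is a quadratic form in $\mathbf g$. Its trace equals its mean, which is $N\langle\mathbf u,\mathbf h\rangle$, because $\mathbf Z$ is independent of $\boldsymbol\epsilon$ and $\mathbf A$ is uncorrelated with $\tilde{\boldsymbol\epsilon}$.

Regard the nonzero entries of $\mathbf x$ and $\mathbf u$, together with $\tau$, as free parameters. All linear maps in (17) then form tame families, and $\tau=0$ is covered by the closure. Lemmas 1 and 2 therefore apply to all $\mathbf x$ and $\mathbf u$ simultaneously, with failure probability at most $3e^{-5d}\le e^{-d}$.

The map $\mathbf g\mapsto\mathbf Z\mathbf u$ has norm one, and $N\ge d$. By (4) and (16), the first term in (17) differs from its mean by at most $C\sqrt{dN}(\|\mathbf h\|+\tau)$. For the second term, apply (6) with $\mathbf T\mathbf g=\mathbf E\mathbf h$ or $\mathbf T\mathbf g=\mathbf E\mathbf u$, and use (as2) and (2). Its deviation is at most $C\rho\sqrt{md}\|\mathbf h\|$ under (as1a), and at most $C\rho\sqrt{md}(\|\mathbf h\|+\tau)$ under (as1b). Substituting into (15), with $N\ge\ell/2$, yields

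$$\|\mathbf x^+-\mathbf x_o\|\le C\eta\|\mathbf h\|+C\theta\sqrt d\,\frac\tau{\sqrt N}. \tag{18}$$

It remains to verify (12), using $\mathbf G(\mathbf x_o)-\mathbf G(\mathbf x)=\mathbf G_1(\mathbf h)$.

Under (as1a), put $b:=\rho\sqrt{m/\ell}\,\|\mathbf h\|$. By (as2), there is a subspace of codimension $\ell$ on which $\|\mathbf G_1^T(\mathbf h)\mathbf v\|\le b\|\mathbf v\|$. Intersect it with the span of the first $i+\ell$ eigenvectors of $\boldsymbol\Gamma(\mathbf x_o)$. The intersection has dimension at least $i$, so the Courant–Fischer principle gives (12).

Under (as1b), $\mathbf G_1(\mathbf h)=(\mathbf h^T\otimes\mathbf I)\mathbf S$ and $\|\mathbf S\mathbf K^{1/2}\|\le1$. Therefore

$$\|\mathbf G_1(\mathbf h)\mathbf K^{1/2}\|\le\|\mathbf h\|, \tag{19}$$

and (12) holds with $b:=\|\mathbf h\|$.

In both cases $\theta b\sqrt{d/\ell}\le\eta\|\mathbf h\|$. Lemma 3 thus turns (18) into

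$$\|\mathbf x^+-\mathbf x_o\|\le C\eta\|\mathbf x-\mathbf x_o\|+C\theta\sqrt{d/\mathcal I_\ell}.$$

For large $C_0$, (13) ensures $C\eta\le1/2$. The bound holds for all $k$-sparse $\mathbf x$ on one event, so it can be iterated to give (14). Finally, the rank condition implies $\gamma_{2\ell}(\mathbf x_o)=0$, and hence $\mathcal I_\ell=\infty$. ∎

### C. Deterministic and Adversarial Perturbations

When $r<m$, no statistical description of $\boldsymbol\epsilon$ is needed. In this subsection, (10) is run with $\mathbf K=\mathbf I$, $\hat{\boldsymbol\epsilon}=\mathbf 0$, and $\ell=1$ in both models. Then $\mathbf Q(\mathbf x)$ projects onto the orthogonal complement of the range of $\mathbf G(\mathbf x)$. An arbitrary unstructured error $\mathbf w$ may also be added to $\mathbf y$.

**Proposition 2:** *(Exact recovery at an additive cost). Under (as1), with probability at least $1-e^{-d}$,*

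$$\|\mathbf x(t)-\mathbf x_o\|\le2^{-t}\|\mathbf x(0)-\mathbf x_o\|+\frac{C(1+\rho)\sqrt m}{m-r}\|\mathbf w\| \tag{20}$$

*for all $t$, $\mathbf w$, and $k$-sparse $\mathbf x(0)$, in each of the following settings.*

*(a) A $k$-sparse $\mathbf x_o$ and a vector $\boldsymbol\epsilon$ obeying (2) are fixed in advance, and*

$$m\ge r+C_0\big(d+\rho\sqrt{md}\big). \tag{21}$$

*(b) They are chosen with knowledge of $\mathbf Z$, and $m\ge C_0(1+\rho^2)(r+d)$.*

*Proof:* Now $N\ge m-r\ge d$ and $\mathbf Q\mathbf r(\mathbf x)=\mathbf Q(\mathbf A_o\mathbf h+\mathbf w)$. The inner product in (15) equals

$$\langle\mathbf Z\mathbf u,\mathbf Q\mathbf Z\mathbf h\rangle+\chi+\langle\mathbf A\mathbf u,\mathbf Q\mathbf w\rangle,$$

where $\chi=\langle\mathbf Q\mathbf Z\mathbf u,\mathbf E\mathbf h\rangle$ under (as1a), and $\chi=-\langle\mathbf Q\mathbf Z\mathbf h,\mathbf E\mathbf u\rangle$ under (as1b). Apply Lemma 1 to $\operatorname{vec}\mathbf Z$, treating $\mathbf h$ as one more $2k$-sparse parameter. The first term is within $C\sqrt{dN}\|\mathbf h\|$ of $N\langle\mathbf u,\mathbf h\rangle$. By (5) and (2), the third has magnitude at most $C(1+\rho)\sqrt m\|\mathbf w\|$.

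In setting (a), $\chi$ is a linear form in $\operatorname{vec}\mathbf Z$. Its coefficient vectors form a tame family and have norm at most $\rho\sqrt m\|\mathbf h\|$. Thus (5) gives $|\chi|\le C\rho\sqrt{md}\|\mathbf h\|$.

In setting (b), let $\boldsymbol\Pi(\mathbf v)$ project onto the range of $\mathbf G_1(\mathbf v)$. These projectors are tame, being limits of $\mathbf I-s^2(\mathbf G_1\mathbf G_1^T+s^2\mathbf I)^{-1}$. For $\mathbf v\in\mathcal U$ their rank is at most $2r$, since $\mathbf v$ is a difference of two $k$-sparse vectors. By (5), for all $\mathbf v,\mathbf v'\in\mathcal U$ and all admissible $\mathbf E$,

$$|\langle\mathbf Q\mathbf Z\mathbf v',\mathbf E\mathbf v\rangle|\le\|\boldsymbol\Pi(\mathbf v)\mathbf Q\mathbf Z\mathbf v'\|\,\|\mathbf E\mathbf v\|\le C\rho\sqrt{m(r+d)}.$$

In either setting, the coefficient of $\|\mathbf h\|$ in (15) is at most $1/2$ when $C_0$ is large. Iterating proves (20). ∎

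**Remark 1:** *(Measurement count)* For any $\zeta>0$, condition (21) follows from $m\ge(1+\zeta)r+C_\zeta(1+\rho^2)d$. The cost of the structure is thus added to the cost of sparsity, and it is measured by $r$ rather than $p$.

## V. FUNDAMENTAL LIMITS

### A. Number of Measurements

Say that $\mathbf x$ *explains the data* if $\mathbf y-\mathbf A\mathbf x$ lies in the range of $\mathbf G(\mathbf x)$. This is the constraint of the WSS-TLS problem.

**Proposition 3:** *(Identifiability). Fix any atoms.*

*(a) If $m<r+k$, then for every $\mathbf A$ there is a support of size $k$ such that, for almost every $\mathbf x_o$ on it and almost every $\boldsymbol\epsilon$, another $k$-sparse vector explains the data.*

*(b) If $m>r+k$, the pair $(\mathbf x_o,\boldsymbol\epsilon)$ is fixed, and $\mathbf A$ has a density, then almost surely $\mathbf x_o$ is the only $k$-sparse vector explaining the data.*

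*Proof:* For (a), choose a support on which the rank $r$ is attained, and restrict the polynomial map $(\mathbf x,\boldsymbol\epsilon)\mapsto\mathbf A\mathbf x+\mathbf G(\mathbf x)\boldsymbol\epsilon$ to it. At almost every point, $\operatorname{rank}\mathbf G(\mathbf x)=r$ and the differential has locally constant rank. The fiber there is locally a manifold of dimension at least $k+p-m>p-r$. Its subset with $\mathbf x=\mathbf x_o$ has dimension $p-r$, so the fiber contains other values of $\mathbf x$.

For (b), a vector $\mathbf x\ne\mathbf x_o$ explains the data only if $\mathbf A(\mathbf x_o-\mathbf x)+\mathbf G(\mathbf x_o)\boldsymbol\epsilon$ lies in the range of $\mathbf G(\mathbf x)$. This confines $\mathbf A$ to an affine space of codimension at least $m-r$. The semialgebraic set of such pairs $(\mathbf x,\mathbf A)$ has dimension at most $k+mn-(m-r)<mn$. Its projection onto $\mathbf A$ has measure zero. ∎

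The coefficient of $r$ in (21) is therefore optimal for every structure. Moreover, when Propositions 2(a) and 3(b) both apply and $\mathbf w=\mathbf 0$, the iteration converges to the global optimizer of WSS-TLS under the constraint $\|\mathbf x\|_0\le k$.

### B. Attainable Accuracy

If the noise covariance were known, a lower bound would follow from the usual Fano argument [22]. Here the covariance also carries information about $\mathbf x_o$, and it may become singular at nearby vectors. Randomizing the distance to each alternative handles this.

**Proposition 4:** *(Local minimax bound for each structure). Let $\mathbf Z$ and $\boldsymbol\epsilon$ in (as1)–(as2) be Gaussian, with $k\ge2$ and $n\ge Ck$. Let $\mathbf x_*$ be $\lfloor k/2\rfloor$-sparse, with $\boldsymbol\Gamma_*:=\boldsymbol\Gamma(\mathbf x_*)$ nonsingular. Define*

$$\beta^2:=\max_{\mathbf u\in\mathcal U}\frac{\|\boldsymbol\Gamma_*^{-1/2}\mathbf G_1(\mathbf u)\mathbf K^{1/2}\|_F^2}{\operatorname{tr}\boldsymbol\Gamma_*^{-1}},\qquad\delta^2:=\frac{c\,k\log(n/k)}{(1+\beta^2)\operatorname{tr}\boldsymbol\Gamma_*^{-1}}.$$

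*For every estimator $\hat{\mathbf x}$, there is a $k$-sparse $\mathbf x_o$ within $2\delta$ of $\mathbf x_*$ for which $\Pr\{\|\hat{\mathbf x}-\mathbf x_o\|\ge\delta/2\}\ge1/2$.*

*Proof:* Put $k':=\lfloor k/2\rfloor$. The Gilbert–Varshamov bound [23, Lemma 4.10] provides at least $\max\{16,e^{c'k\log(n/k)}\}$ subsets of size $k'$ with pairwise intersections at most $k'/2$, where $c'>0$ is absolute. Draw $\mathbf v$ uniformly from their unit-norm indicator vectors. Draw $\alpha$ independently and uniformly from $[-2,-1]\cup[1,2]$, and set $\mathbf x_o=\mathbf x_*+\alpha\delta\mathbf v$. For $\mathbf v\ne\mathbf v'$,

$$\|\alpha\mathbf v-\alpha'\mathbf v'\|^2\ge\alpha^2+\alpha'^2-|\alpha\alpha'|\ge1,$$

so an error below $\delta/2$ identifies $\mathbf v$.

The law of $\mathbf A$ does not depend on $\mathbf x_o$. Given $\mathbf A$, the vector $\mathbf y$ is Gaussian with mean $\mathbf A\mathbf x_o+\mathbf G(\mathbf x_o)\hat{\boldsymbol\epsilon}$ and covariance $\boldsymbol\Gamma(\mathbf x_o)$. Consider its Kullback–Leibler divergence from the law at $\mathbf x_*$. The means differ by $\alpha\delta\,\mathbb E[\mathbf Z\mid\mathbf A]\mathbf v$, which is centered and has covariance at most $4\delta^2\mathbf I$. Their average contribution is at most $2\delta^2\operatorname{tr}\boldsymbol\Gamma_*^{-1}$.

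For the covariances, put

$$\mathbf O:=\boldsymbol\Gamma_*^{-1/2}\mathbf G(\mathbf x_*)\mathbf K^{1/2},\qquad\mathbf V:=\delta\boldsymbol\Gamma_*^{-1/2}\mathbf G_1(\mathbf v)\mathbf K^{1/2}.$$

Their contribution is $\frac12(\operatorname{tr}\boldsymbol\Sigma-m-\log\det\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=(\mathbf O+\alpha\mathbf V)(\mathbf O+\alpha\mathbf V)^T$. Since $\mathbf O\mathbf O^T=\mathbf I$ and $\mathbf O^T\mathbf O\preceq\mathbf I$,

$$\boldsymbol\Sigma\succeq(\mathbf I+\alpha\mathbf V\mathbf O^T)(\mathbf I+\alpha\mathbf V\mathbf O^T)^T.$$

Let $\lambda_i$ be the complex eigenvalues of $\mathbf V\mathbf O^T$. Averaging over the symmetric variable $\alpha$ bounds the contribution by

$$2\|\mathbf V\|_F^2-\sum_i\mathbb E\log|1+\alpha\lambda_i|.$$

For every complex $\lambda$, one has $-\mathbb E\log|1+\alpha\lambda|\le48|\lambda|^2$. Indeed, if $|\lambda|\le1/4$, the left side equals $-\frac12\mathbb E\log|1-\alpha^2\lambda^2|\le4|\lambda|^2$. Otherwise, $|1+\alpha\lambda|\ge|\alpha+\operatorname{Re}(1/\lambda)|/4$. As the density of $\alpha$ is at most $1/2$, the left side is then at most $1+\log4<3$.

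Schur's inequality gives $\sum_i|\lambda_i|^2\le\|\mathbf V\|_F^2$. The average divergence, and hence the mutual information between $\mathbf v$ and the data, is therefore at most $C\delta^2(1+\beta^2)\operatorname{tr}\boldsymbol\Gamma_*^{-1}$. For small $c$, Fano's inequality completes the proof. ∎

**Remark 2:** *(Comparison with Proposition 1)* The upper and lower bounds differ by the factors $\theta^2$ and $1+\beta^2$, by the trimming of the smallest eigenvalues, and by the argument of the logarithm. They have the same order when $\theta$ and $\beta$ are bounded, trimming retains a fixed fraction of $\operatorname{tr}\boldsymbol\Gamma_*^{-1}$, and $\log(3mn)=O(\log(n/k))$. Under (as1a), $\theta=1$. Under (as1b), $\beta\le1$ by (19).

### C. The Computational Cost of Large Perturbations

Identifiability does not depend on $\rho$, whereas (21) does. The following construction indicates that this dependence is a computational necessity. It uses the low-degree method [24], with a calculation similar to that for mixed sparse regression in [25].

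Take a Gaussian $\mathbf A$ under (as1a), and fix $m'\le m$ and $\varrho>0$. The structure has two groups of atoms.

- Each of the first $p'$ atoms has $\mathbf s_j=\mathbf 0$. The first $m'$ rows of $\mathbf S_j$ have independent $\mathcal N(0,\varrho^2/p')$ entries, and the other rows vanish. The coefficients $\epsilon_j$ are independent random signs.
- Another $m-m'$ atoms add independent $\mathcal N(0,M^2)$ noise to the last $m-m'$ entries of $\mathbf y$.

Let $\mathbf x_o$ equal $k^{-1/2}$ on a uniformly random support of size $k$. Denote by $\mathbb P_1$ the law of $(\mathbf y,\mathbf A,\mathbf S_1,\ldots,\mathbf S_{p'})$. Let $\mathbb P_0$ be the law obtained when $\mathbf y$ is replaced by an independent copy.

**Proposition 5:** *(Low-degree barrier). Suppose that*

$$k\le n^{1/3},\qquad D\le m'\le\tfrac1{24}(1+\varrho^2)k\log n,\qquad p'\ge(1+\varrho^2)^2D.$$

*For sufficiently large $M$, every polynomial $f$ of degree at most $D$ in the data satisfies*

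$$(\mathbb E_1f-\mathbb E_0f)^2\le2n^{-1/6}\operatorname{Var}_0f.$$

*Proof:* Scale all nondegenerate variables to unit variance. They are independent Gaussians under $\mathbb P_0$, so products of normalized Hermite polynomials $h$ form an orthonormal basis. Let $\mathbf z_i$ collect the $i$th rows of the matrices. Under $\mathbb P_1$, given $\mathbf x_o$ and the signs, the pairs $(y_i,\mathbf z_i)$ are independent and Gaussian, with cross-covariances $\mathbf c_i$. The Hermite generating function gives

$$\mathbb E[h_a(y_i)h_{\boldsymbol\mu}(\mathbf z_i)]=\mathbb 1\{|\boldsymbol\mu|=a\}\sqrt{a!/\boldsymbol\mu!}\;\mathbf c_i^{\boldsymbol\mu}.$$

Let $\bar{\mathbf c}_i$ correspond to an independent draw of the support and signs. By Parseval's identity and the multinomial theorem,

$$\sup_f\frac{(\mathbb E_1f-\mathbb E_0f)^2}{\operatorname{Var}_0f}=\sum_{1\le a_1+\cdots+a_m\le D/2}\mathbb E\prod_{i=1}^m\langle\mathbf c_i,\bar{\mathbf c}_i\rangle^{a_i}. \tag{22}$$

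For $i>m'$, the inner product is $O(M^{-2})$. For $i\le m'$, it equals

$$X:=\frac Hk\cdot\frac{1+\varrho^2B}{1+\varrho^2},$$

where $H$ is the overlap of the supports, and $B$ is an independent average of $p'$ random signs. As $M\to\infty$, the finite sum (22) tends to $\sum_{1\le j\le D/2}\binom{m'+j-1}j\mathbb EX^j$.

Khintchine's inequality gives $(\mathbb E|B|^j)^{1/j}\le\sqrt{j/p'}\le(1+\varrho^2)^{-1}$. Also, $\binom{m'+j-1}j\le(2m')^j/j!$. The limit is thus at most $\mathbb Ee^{sH}-1$, where

$$s:=\frac{4m'}{(1+\varrho^2)k}\le\frac{\log n}6.$$

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial [26]. Hence $\mathbb Ee^{sH}\le\exp(k^2e^s/n)\le\exp(n^{-1/6})$. The limit of (22) is therefore strictly below $2n^{-1/6}$, which proves the claim. ∎

To compare with (21), take, up to rounding, $k=n^{1/3}$, $1+\varrho^2=D=n^{1/10}$, and $p'=n^{3/10}$. Choose the largest permitted $m'$ and any $m\in[m',n]$. By (4), condition (2) holds with high probability for $\rho=2\varrho\sqrt{m'/m}$. Moreover,

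$$m-r\ge m'-p'\asymp\rho\sqrt{md}\gg d.$$

Thus $\mathbf x_o$ is identifiable and (21) holds with a smaller constant, yet polynomials of degree $n^{1/10}$ cannot separate $\mathbb P_1$ from $\mathbb P_0$.

Recovery would separate them. Given a $k$-sparse estimate $\hat{\mathbf x}$, keep the first $m'$ rows, and compute the distance from $\mathbf y$ to the span of $\mathbf A\hat{\mathbf x},\mathbf S_1\hat{\mathbf x},\ldots,\mathbf S_{p'}\hat{\mathbf x}$. Divide it by $\sqrt{(1+\varrho^2)m'}$. Under $\mathbb P_1$, (4) bounds the result by $2\|\hat{\mathbf x}-\mathbf x_o\|$. Under $\mathbb P_0$, (5) applied to the projectors shows that it tends to one uniformly in $\hat{\mathbf x}$, because $p'+d=o(m')$. Proposition 5 is unconditional, but for general polynomial-time algorithms it is evidence of hardness rather than a proof.

## VI. APPLICATIONS

A useful benchmark is least-squares (LS) with the true support revealed. Under (as1a) with Gaussian $\mathbf A$, rotational invariance gives its mean-square error as

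$$\frac k{m-k-1}\cdot\frac{\operatorname{tr}\boldsymbol\Gamma(\mathbf x_o)}m. \tag{23}$$

This involves the arithmetic mean of the eigenvalues, while (14) involves a trimmed harmonic mean. The errors quoted below refer to (14) as $t\to\infty$.

### A. Low-Rank Mismatch in White Noise

Suppose that a structure of rank $r$ is accompanied by white measurement noise of variance $\sigma^2$. Take $\ell=\lfloor(m-r)/4\rfloor$, subject to (13). Then $\mathcal I_\ell\ge(m-r)/(2\sigma^2)$, and under (as1a) the squared error is at most

$$C\sigma^2\,\frac{k\log(3mn)}{m-r}.$$

This is the usual CS rate for $m-r$ measurements with a perfectly known matrix. Unlike (23), it does not grow with the mismatch.

One example is $\mathbf E=\boldsymbol\Phi\operatorname{diag}(\boldsymbol\epsilon)$, the algebraic form of the grid mismatch in [1], for which $p=n$ but $r\le k$. In contrast to [7], the columns of the fixed matrix $\boldsymbol\Phi$ may be arbitrarily coherent.

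### B. Toeplitz Perturbations

Large gains also occur at full rank. Assume (as1a) with $m\le n$, let $E_{ij}=\sigma\epsilon_{i-j}$ and $\mathbf e=\mathbf 0$, and let $\mathbf x_o$ consist of $k$ consecutive ones. Partial random circulant matrices have the restricted isometry property when $m\ge Ck\log^4n$ [27], so (2) then holds with high probability for $\rho=2\sigma$.

Let $\mathbf D$ be the $(m-1)\times m$ first-difference matrix. Consecutive entries of $\mathbf E\mathbf x_o$ telescope, so $\|\mathbf D\mathbf G(\mathbf x_o)\|\le2\sigma$. Since $\lfloor m/2\rfloor$ singular values of $\mathbf D$ are at least $\sqrt2$, it follows that $\gamma_{\lfloor m/2\rfloor}(\mathbf x_o)\le2\sigma^2$. With $\ell=\lfloor m/8\rfloor$ and $m\ge C(1+\sigma^2)d$, the squared error is at most $C\sigma^2k\log(3mn)/m$. The benchmark (23) is at least $\sigma^2k^2/m$. The solver thus improves on support-aware LS by a factor of order $k/\log(3mn)$.

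### C. The Unstructured EIV Model

Finally, assume (as1b), with independent perturbations of variance $\sigma^2$ in every entry of $[\mathbf A\ \mathbf y]$. Then

$$\boldsymbol\Gamma(\mathbf x_o)=\sigma^2\Big(1+\frac{\|\mathbf x_o\|^2}{1+\sigma^2}\Big)\mathbf I.$$

For $m\ge C(1+\sigma^2)d$, take $\rho=2\sigma$ and $\ell=\lfloor m/4\rfloor$. The squared error is at most $C\sigma^2(1+\sigma^2+\|\mathbf x_o\|^2)d/m$. For fixed $\sigma$ this has the order of the known rates in [4], [5], so nothing is lost in the case without structure.

## VII. CONCLUDING REMARKS

For random sensing matrices, the weighted and structured model of [1] admits efficient global recovery whatever the atoms are. A structure of rank $r$ costs $r$ measurements, which no method can avoid. The size of the perturbation adds a term $\rho\sqrt{md}$, which is matched by a low-degree lower bound. When exact recovery is not available, the same iteration attains an error governed by the trimmed precision of the unknown noise covariance.

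The analysis requires a matrix with independent entries, and atoms that do not depend on it. It therefore does not cover deterministic steering matrices, or Toeplitz inputs in system identification. Nor does it show that the alternating solver of [1] finds the global minimum of its $\ell_1$-penalized criterion. These questions remain open, as does a hardness proof by reduction from a standard average-case problem.
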